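# Efficient GMM across Weighting Matrices under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under misspecification, each weighting matrix $W$ defines its own GMM estimand $\theta_W$. Given the population moments and Jacobian at $\theta_W$, the misspecification-efficient (ME) estimator of Kang (2026) has asymptotic variance $V_{ME}(W)$. Kang's minimax bound over a class $\mathcal W$ is the largest of these variances. We show that the ME estimators do not make efficient use of the information they jointly require. A pooled estimator with the same inputs has variance $V_*(W)\le V_{ME}(W)$. On a convex class, $V_*$ does not depend on $W$, even in nonlinear models, so it is no larger than the *smallest* ME variance. The gain can be arbitrarily large. The estimator attains the local asymptotic minimax risk for the maximal error over $W$, allowing small errors in the inputs. A countable list of candidate inputs suffices to attain $V_*$ pointwise. In linear IV, no uncountable list permits even a bounded multiple of this variance.

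## 1 Introduction

When an overidentified moment model is correct, all weighting matrices lead the generalized method of moments (GMM) to the same parameter, and the best attainable variance is known (Hansen (1982), Chamberlain (1987)). When it is not, each weighting matrix $W$ has its own estimand $\theta_W$, and noise in the sample Jacobian affects the limit distribution (Imbens (1997), Hall and Inoue (2003)). Researchers therefore have reason to report results over a class $\mathcal W$ of weighting matrices.

Kang (2026) studies efficiency in this setting. Let $\gamma(W)$ collect the population moments and Jacobian at $\theta_W$. Kang's oracle ME estimator recenters the sample moments and Jacobian at $\gamma(W)$ and weights them optimally. Its variance $V_{ME}(W)$ is free of $W$ in linear models, but not in general. Theorem 3 of that paper gives a minimax lower bound over $\mathcal W$, determined by the largest ME variance.

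A researcher who can compute the ME estimators over $\mathcal W$ knows the whole function $\gamma(\cdot)$. What is the efficiency bound for this researcher? Does it depend on $W$? How well must $\gamma$ be known?

First, we construct a pooled estimator whose variance $V_*(W)$ is at most $V_{ME}(W)$. We derive its limit as a process in $W$, for any compact class (Theorem 1).

Second, we show that on any convex class, or any class connected by Lipschitz paths, all the estimands share one efficient influence function (Theorem 2). There is then a single matrix $V_*$ with
$$V_*\le V_{ME}(W)\qquad\text{for every }W\in\mathcal W .$$
This extends Kang's invariance result from linear to nonlinear models. We give a formula for $V_*$ and a necessary and sufficient condition for equality. In an exponential IV model, $V_*=0$ although every ME variance is positive.

Third, we find the exact local asymptotic minimax risk with the supremum over $W$ *inside* the loss, and show that the pooled estimator attains it (Theorem 3). The result allows errors of order $o(n^{-1/2})$ in $\gamma$. We also show that knowledge of $\gamma$ can be weakened to knowledge of a countable set containing it, and that countability cannot be dropped (Theorem 4).

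Like $V_{ME}$, the bound $V_*$ presumes outside information on $\gamma$. It does not contradict Kang's lower bound, which concerns a union of models that each fix a single vector $\gamma(W)$. We assume three derivatives and four moments, where Kang assumes two of each.

Several of our tools come from earlier work. Imbens and Lancaster (1994) and Hellerstein and Imbens (1999) use known population moments to reduce variance, and Breusch et al. (1999) characterize redundant moments. Carrasco and Florens (2000, 2014) develop ridge regularization and variance bounds for a continuum of moments. Rochet (2010) studies GMM with approximate constraints. Our treatment of errors of exact order $n^{-1/2}$ follows Donoho (1994) and Armstrong and Kolesár (2021). Theorem 4 adapts the selection device of Cover (1973) and the countability argument for superefficiency points in Vovk (2009). Andrews, Chen, and Tecchio (2025) discuss how estimands vary with $W$.

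Section 2 gives the setup, Section 3 the estimator, and Section 4 the efficiency bounds. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and order symmetric matrices by positive semidefiniteness. $\mathbb P_n$ is the sample mean and $\mathbb G_n$ is the empirical process. $L_0^2$ is the space of square-integrable functions with mean zero under $F_0$. The constant $C$ may change from line to line. Expectations are outer expectations where necessary.

## 2 The Setup

Let $X_1,\dots,X_n$ be i.i.d. with law $F_0$. The moment function $g(x,\theta)\in\mathbb R^m$ has Jacobian $G(x,\theta)$ with respect to $\theta\in\Theta\subset\mathbb R^p$. Their means are $g(\theta)$ and $G(\theta)$. Define
$$\theta_W=\arg\min_{\theta\in\Theta}g(\theta)'Wg(\theta),\qquad \psi(x,\theta)=\begin{pmatrix}g(x,\theta)\\ \operatorname{vec}G(x,\theta)'\end{pmatrix},\qquad \gamma(W)=E\psi(X,\theta_W).$$
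We call $\gamma(\cdot)$ the *recentering function* and identify $\gamma(W)$ with the pair $(\gamma_1,\gamma_2)=(g(\theta_W),G(\theta_W))$. The first-order condition is $\gamma_2'W\gamma_1=0$. Put
$$\tilde\psi_W=\psi(\cdot,\theta_W)-\gamma(W),\qquad \Sigma_W=E\tilde\psi_W\tilde\psi_W',\qquad \Gamma_W=E\,\partial\psi(X,\theta_W)/\partial\theta',$$
$$A_W=[\gamma_2'W,\ \ \gamma_1'W\otimes I_p],\qquad H_W=A_W\Gamma_W .$$
The matrix $H_W$ is half the Hessian of the GMM criterion. The same objects under another law $F$ are written $\theta_W(F)$, $\gamma_F$, $H_W^F$, and so on.

**Assumption 1.**

1. $\Theta$ is compact and convex. The function $g(x,\cdot)$ is three times continuously differentiable near $\Theta$. Its derivatives of orders zero to three are bounded on $\Theta$ by a function $b(x)\ge1$ with $Eb^4<\infty$.
2. $\mathcal W$ is a compact set of positive definite matrices. For each $W\in\mathcal W$, the minimizer $\theta_W$ is unique and interior, and $H_W>0$.
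3. For each $W\in\mathcal W$, $\Sigma_W>0$ and $G(\theta_W)$ has rank $p$.

Let $\hat\theta_W$ be the GMM estimator and let $\hat\gamma(W)=\mathbb P_n\psi(\cdot,\hat\theta_W)$. Their influence functions are, respectively,
$$\phi_W=-H_W^{-1}A_W\tilde\psi_W,\qquad r_W=\tilde\psi_W+\Gamma_W\phi_W. \tag{1}$$
Write $V_{GMM}(W)=E\phi_W\phi_W'$. By Kang (2026, Theorem 1 and Corollary 1), the ME estimator has influence function and variance
$$\phi_W^{ME}=-V_{ME}(W)\Gamma_W'\Sigma_W^{-1}\tilde\psi_W,\qquad V_{ME}(W)=(\Gamma_W'\Sigma_W^{-1}\Gamma_W)^{-1}. \tag{2}$$

## 3 Pooled Estimation under Misspecification

### 3.1 Asymptotic Distribution of the Pooled Estimator

Fix a probability measure $\nu$ with support $\mathcal W$. Let $\mathcal H=L^2(\nu;\mathbb R^{m(p+1)})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We regard $r(x)=(r_W(x))_{W\in\mathcal W}$ as an element of $\mathcal H$. Let $\hat\phi_W$ and $\hat r$ be the functions in (1), computed under the empirical distribution.

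The researcher supplies an input $\bar\gamma\in\mathcal H$, equal or close to $\gamma$. For $\lambda>0$ and $j=1,\dots,p$, define
$$\hat\beta_{W,j}=\arg\min_{\beta\in\mathcal H}\ \mathbb P_n\big(\hat\phi_{W,j}-\langle\beta,\hat r\rangle\big)^2+\lambda\|\beta\|^2,$$
$$\hat\theta_{P,j}(W)=\hat\theta_{W,j}-\langle\hat\beta_{W,j},\hat\gamma-\bar\gamma\rangle . \tag{3}$$
The *pooled estimator* $\hat\theta_P(W)$ thus corrects GMM at $W$ by the observed recentering errors at all weighting matrices. Let $\hat e_W$ be the vector of residuals from these $p$ regressions, and let $\hat V_*(W)=\mathbb P_n\hat e_W\hat e_W'$.

Let $\mathcal R\subset L_0^2$ be the closed linear span of the entries of all $r_W$, $W\in\mathcal W$. Define
$$\phi_W^*=\phi_W-\operatorname{Proj}(\phi_W\mid\mathcal R),\qquad V_*(W)=E\phi_W^*\phi_W^{*\prime}.$$
Let $\mathbb Z^*$ and $\mathbb Z$ be continuous centered Gaussian processes on $\mathcal W$ with the covariances of $(\phi_W^*)$ and $(\phi_W)$, respectively.

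**Theorem 1.** *Suppose Assumption 1 holds and $\|\bar\gamma-\gamma\|\le\epsilon_n$, where $\epsilon_n\ge0$ and $\sqrt n\epsilon_n\to0$. Set $\lambda=n^{-1/4}+\sqrt n\epsilon_n$.*

*(a) As a process in $W$, $\sqrt n(\hat\theta_P(W)-\theta_W)$ converges weakly to $\mathbb Z^*$ in the uniform norm. Also $\hat V_*(W)\to_pV_*(W)$ for each $W$.*

*(b) $V_*(W)\le V_{ME}(W)$ for each $W$. Equality holds if $\mathcal W$ is a singleton or $g$ is linear in $\theta$.*

The estimate $\hat V_*(W)$ does not use $\bar\gamma$, so it can be reported without any oracle information.

### 3.2 Invariance of the Efficiency Bound

Call $\mathcal W$ *Lipschitz connected* if any two of its elements are joined by a Lipschitz path $(W_t)_{t\in[0,1]}$ in $\mathcal W$. Every convex class qualifies. Along such a path $\theta_{W_t}$ is Lipschitz, by Lemma 1 in the Appendix. Differentiating $\gamma_1(W_t)=g(\theta_{W_t})$ gives
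$$\theta_{W_1}-\theta_{W_0}=\int_0^1\big[(\gamma_2'\gamma_2)^{-1}\gamma_2'\big](W_t)\,\frac{d}{dt}\gamma_1(W_t)\,dt. \tag{4}$$
The recentering function therefore determines all differences between the estimands. Only a common location remains to be estimated.

**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal W$ is Lipschitz connected.*

*(a) $\phi_W^*$ does not depend on $W$. Its variance $V_*$ satisfies $V_*\le V_{ME}(W)$ for all $W\in\mathcal W$.*

*(b) For each $a\in\mathbb R^p$, $a'V_*a$ is the supremum of $2a'c-Es^2$ over the pairs $(c,s)\in\mathbb R^p\times L_0^2$ such that*
$$E[\tilde\psi_Ws]=-\Gamma_Wc\qquad\text{for all }W\in\mathcal W. \tag{5}$$

*(c) For $W_0\in\mathcal W$, $V_*=V_{ME}(W_0)$ if and only if*
$$E[\tilde\psi_W\tilde\psi_{W_0}']\,\Sigma_{W_0}^{-1}\Gamma_{W_0}=\Gamma_W\qquad\text{for all }W\in\mathcal W .$$

*(d) Suppose also that $g(\theta)\ne0$ for all $\theta$, and that $\theta\mapsto g(\cdot,\theta)$ is real analytic from the interior of $\Theta$ to $L^2(F_0)^m$. Then $V_*$ is the same for all such classes $\mathcal W$ that have nonempty interior among symmetric matrices.*

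In the setting of (d), the bound depends only on $g$ and $F_0$. An arbitrarily small neighborhood of one weighting matrix delivers the full gain.

By (a), the paths of $\mathbb Z^*$ are constant. Theorem 1 then gives a simultaneous band with the usual pointwise critical value.

**Corollary 1.** *Under the conditions of Theorems 1 and 2(a), let $a'V_*a>0$ and fix $W_0\in\mathcal W$. Then*
$$P\Big(|a'(\hat\theta_P(W)-\theta_W)|\le z_{1-\alpha/2}\sqrt{a'\hat V_*(W_0)a/n}\ \text{ for all }W\in\mathcal W\Big)\to1-\alpha .$$

### 3.3 The Gain in Nonlinear Models

**Example 1: Quadratic moments.** Let $X=(U_0,\dots,U_4)$ be standard normal, $\Theta=[-1,1]$, and $\omega>0$. Take
$$g(X,\theta)=\begin{pmatrix}-\theta+(1+\theta^2)U_0+\omega U_1+\theta U_2\\ 1+U_3+\theta U_4\end{pmatrix},\qquad W=\begin{pmatrix}1&w\\ w&1\end{pmatrix},\quad |w|\le\tfrac12 .$$
Assumption 1 holds, with $\theta_W=w$ and $\Gamma_W=(-1,0,0,0)'$. Hence $V_{ME}(W)$ is the conditional variance of the first entry of $\psi$ given the others. Since
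$$g_1-\theta G_1=(1-\theta^2)U_0+\omega U_1,\qquad G_1=-1+2\theta U_0+U_2,$$
we obtain
$$V_{ME}(W)=\omega^2+\frac{(1-w^2)^2}{1+4w^2}\in\Big[\omega^2+\tfrac9{32},\ \omega^2+1\Big].$$
Condition (5) says that $E[U_1s]=c/\omega$ and $E[U_ks]=0$ for $k\ne1$. Thus $V_*=\omega^2$. The ratio of the smallest ME variance to $V_*$ diverges as $\omega\to0$.

**Example 2: Exponential IV.** Kang (2026) notes that $V_{ME}$ varies with $W$ when $g(X,\theta)=Z(Y-e^{D\theta})$. Let $D$ be scalar, positive and bounded, and let the first instrument be $1$. Suppose the conditions of Theorem 2(a) hold and $\theta_W$ is not constant.

The first Jacobian entry of (5) gives $E[De^{D\theta}(s+cD)]=0$ for $\theta$ in an interval. Uniqueness of Laplace transforms yields $E[s\mid D]=-cD$. Since $Es=0$, this forces $c=0$, so $V_*=0$. The pooled estimator has error $o_p(n^{-1/2})$ uniformly in $W$, while every $V_{ME}(W)$ is positive.

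## 4 Semiparametric Efficiency across Weighting Matrices

### 4.1 Simultaneous Asymptotic Minimax Bounds

Let $d(F,F_0)=\int b^4\,d|F-F_0|$. We consider the laws near $F_0$ that agree with the input $\bar\gamma=\gamma$ up to a tolerance $\epsilon_n$:
$$\mathcal F_n(\delta)=\{F:\ d(F,F_0)\le\delta,\ \|\gamma_F-\gamma\|\le\epsilon_n\}.$$
For small $\delta$, their estimands are well defined by Lemma 1.

Fix $a\in\mathbb R^p$, a nonempty set $\mathcal W_0\subseteq\mathcal W$, and a bounded, continuous, nondecreasing loss $l:[0,\infty)\to[0,\infty)$. For estimators $T=(T_n(W))$, define
$$R_n(T,\delta)=\sup_{F\in\mathcal F_n(\delta)}E_F\,l\Big(\sqrt n\sup_{W\in\mathcal W_0}\big|a'(T_n(W)-\theta_W(F))\big|\Big).$$
Let $\underline R(T)=\lim_{\delta\downarrow0}\liminf_nR_n(T,\delta)$, and define $\overline R(T)$ in the same way with $\limsup_n$. Finally, put
$$B(\mathbb Z)=E\,l\Big(\sup_{W\in\mathcal W_0}|a'\mathbb Z(W)|\Big).$$

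**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) Let $\sqrt n\epsilon_n\to0$, and choose $\lambda$ as in Theorem 1. Then $\overline R(\hat\theta_P)\le B(\mathbb Z^*)$. Conversely, every $T$ satisfies $\underline R(T)\ge B(\mathbb Z^*)$ under either of the following conditions:*

- *$\epsilon_n\ge n^{-3/4}$;*
- *$\mathcal W$ is finite and $(\tilde\psi_W)_{W\in\mathcal W}$ has a nonsingular covariance matrix.*

*(b) Let $\sqrt n\epsilon_n\to\infty$. Then $\overline R(\hat\theta)\le B(\mathbb Z)\le\underline R(T)$ for every $T$, where $\hat\theta$ is GMM.*

*(c) Let $\sqrt n\epsilon_n\to\epsilon\in(0,\infty)$, $\mathcal W_0=\{W\}$, and $l(u)=\min(u^2,M)$. Put*
$$v(\epsilon)=\min_{\beta\in\mathcal H}\ E(a'\phi_W-\langle\beta,r\rangle)^2+\epsilon^2\|\beta\|^2 .$$
*With $\lambda=\epsilon^2$, we have $\overline R(\hat\theta_P)\le v(\epsilon)$ for every $M$. Every $T$ satisfies $\lim_{M\to\infty}\underline R(T)\ge0.8\,v(\epsilon)$.*

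To compare with Kang (2026, Theorem 3), let $a$ be the first unit vector and $\sigma_W^2=a'V_{ME}(W)a$. For a singleton class and $\epsilon_n=0$, part (a) returns Kang's bound. For a Lipschitz connected class and $n^{-3/4}\le\epsilon_n=o(n^{-1/2})$, the exact risk of the maximal error over $W$ is
$$\int l(\sigma_*|u|)\,d\Phi(u),\qquad \sigma_*^2=a'V_*a\le\inf_{W\in\mathcal W}\sigma_W^2 .$$
Kang's bound has $\sup_W\sigma_W^2$ in this position.

Part (b) is the familiar efficiency of plug-in estimators, included to locate the threshold. Part (c) describes the transition up to a constant factor: $v(\epsilon)$ rises from $a'V_*(W)a$ to $a'V_{GMM}(W)a$ as $\epsilon$ goes from $0$ to $\infty$.

**Remark 1.** For infinite classes, the lower bound in (a) can fail at zero tolerance. In Example 1, replace $(1+\theta^2)U_0$ by $\theta^3U_0+\tau\theta^4$, with $\tau\ne0$ small. Theorem 2(b) gives $V_*=(\omega^{-2}+16\tau^2)^{-1}>0$. If $\gamma_F=\gamma$ exactly, then (4) gives $\theta_W(F)=\theta_W+c$, so $g_F(\theta)=g(\theta-c)$ on an interval. Comparing coefficients of $\theta^2$ yields $6\tau c^2=0$. The estimands are then known without any data.

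### 4.2 Efficiency with an Unknown Recentering Function

Now suppose the researcher knows only a set $\mathcal C$ of continuous functions that contains the recentering function. Let $\mathcal F(\mathcal C)$ be the set of laws satisfying Assumption 1 with $\gamma_F\in\mathcal C$.

**Theorem 4.** *(a) If $\mathcal C$ is countable, there is an estimator, depending only on $\mathcal C$ and the data, that has the limit process of Theorem 1 under every $F\in\mathcal F(\mathcal C)$.*

*(b) Let $g(X,\theta)=Z(Y-D'\theta)$ and $\mathcal W=\{W\}$, and let $\Theta$ be compact and convex with nonempty interior. Let $\mathcal C$ be any uncountable set of pairs with $\gamma_2'W\gamma_1=0$ and $\operatorname{rank}\gamma_2=p$. For every estimator sequence $T_n$ and every $M>0$, some $F\in\mathcal F(\mathcal C)$ satisfies*
$$\limsup_n P_F\Big(n\,(T_n-\theta_W(F))'\,V^F_{ME}(W)^{-1}\,(T_n-\theta_W(F))>M^2\Big)\ge\tfrac14 .$$

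In linear IV, therefore, the ME variance is attainable throughout $\mathcal F(\mathcal C)$ exactly when $\mathcal C$ is countable. Otherwise no fixed multiple of it is attainable. The convergence in (a) is pointwise in $F$ and need not be uniform over $\mathcal C$.

## 5 Conclusion

The recentering vectors needed for ME estimation over a connected class determine the estimands up to a common location. Pooling them gives one efficiency bound for the whole class. This bound equals the ME bound in linear models and can be far smaller in nonlinear ones. We have not determined the exact minimax constant for tolerances of order $n^{-1/2}$, or a general bound for infinite classes at zero tolerance.

## Appendix: Proofs

Call a law $F$ *admissible* if $\|g_F-g\|_{C^2}\le\eta$ and $E_Fb\le Eb+1$. Here the $C^2$ norm is the supremum over $\Theta$ of the derivatives of orders zero to two. Write $f_W^F=(\phi_W^F,r_W^F)$.

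**Lemma 1.** *There are $\eta,\rho,C>0$ such that the following hold for all admissible $F,\tilde F$ and all $W,V\in\mathcal W$, with $\Delta=\|g_{\tilde F}-g_F\|_{C^2}$.*

*(i) The minimizer $\theta_W(F)$ is unique, and is the only solution of the first-order condition within distance $\rho$ of $\theta_W$. Also $H_W^F\ge I/C$.*

*(ii) $|f_W^F|\le Cb$, and*
$$|\theta_W(F)-\theta_V(\tilde F)|\le C(|W-V|+\Delta),\qquad |f_W^F-f_V^{\tilde F}|\le Cb\,(|W-V|+\Delta).$$

*(iii) $|\theta_W(\tilde F)-\theta_W(F)-E_{\tilde F}\phi_W^F|+|\gamma_{\tilde F}(W)-\gamma_F(W)-E_{\tilde F}r_W^F|\le C\Delta^2$.*

**Proof.** Compactness and uniqueness make $\theta_W$ continuous in $W$. Hence there is $\rho>0$ with two properties, both uniform in $W$. The ball of radius $\rho$ about $\theta_W$ is interior to $\Theta$, and the Hessian of the criterion is bounded below on it by a positive multiple of $I$. Outside the ball of radius $\rho/2$, the criterion exceeds its minimum by a positive constant. For small $\eta$, the criterion under $F$ is therefore strongly convex on the larger ball and has its minimizers in the smaller one. This proves (i).

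If $|\theta_W-\theta_V|\le\rho/2$, both $\theta_W(F)$ and $\theta_V(\tilde F)$ lie in the larger ball. The gradient of the $(F,W)$ criterion at $\theta_V(\tilde F)$ is $O(|W-V|+\Delta)$, so strong convexity bounds their distance as claimed. Otherwise $|W-V|$ is bounded away from zero and the bound is trivial. The rest of (ii) follows from (1) and Assumption 1.1.

The map $\theta\mapsto E_F\psi(X,\theta)$ has bounded second derivatives, and its first derivative changes by $O(\Delta)$ when $F$ is replaced by $\tilde F$. Thus
$$\gamma_{\tilde F}(W)-\gamma_F(W)=E_{\tilde F}\tilde\psi_W^F+\Gamma_W^F\big(\theta_W(\tilde F)-\theta_W(F)\big)+O(\Delta^2), \tag{A.1}$$
and this quantity is $O(\Delta)$. Both recentering vectors solve the quadratic equation $\gamma_2'W\gamma_1=0$, whose derivative at $\gamma_F(W)$ is $A_W^F$. Hence $A_W^F(\gamma_{\tilde F}(W)-\gamma_F(W))=O(\Delta^2)$. Multiplying (A.1) by $(H_W^F)^{-1}A_W^F$ gives the expansion of $\theta_W(\tilde F)$. Substituting it into (A.1) gives that of $\gamma_{\tilde F}(W)$. ∎

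For the next lemma, the data have law $F_n$ with $d(F_n,F_0)\to0$, and population objects are computed under $F_n$. Index coordinates by $t=(W,j)$ and define
$$K=E_{F_n}[r\otimes r],\qquad k_t=E_{F_n}[r\phi_t],\qquad \beta_t=(K+\lambda)^{-1}k_t,\qquad e_t=\phi_t-\langle\beta_t,r\rangle .$$
Then $\beta_t$ minimizes $E_{F_n}(\phi_t-\langle\beta,r\rangle)^2+\lambda\|\beta\|^2$. Comparison with $\beta=0$ gives $\|\beta_t\|^2\le C/\lambda$.

**Lemma 2.** *Let $n^{-1/4}\le\lambda=O(1)$ and $\|\gamma_{F_n}-\bar\gamma\|=O(n^{-1/2})$. Then, uniformly in $t$,*
$$\sqrt n\big(\hat\theta_{P,j}(W)-\theta_{W,j}(F_n)\big)=\mathbb G_ne_t-\sqrt n\langle\beta_t,\gamma_{F_n}-\bar\gamma\rangle+o_p(1). \tag{A.2}$$
*Every subsequence has a further subsequence along which $\mathbb G_ne$ converges weakly to a continuous centered Gaussian process with covariance $\lim E_{F_n}e_te_{t'}$. The same statements hold for GMM with $\beta_t=0$.*

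**Proof.** *Step 1: expansion.* We use the following maximal inequality (van der Vaart (1998), Example 19.7 and Corollary 19.35). If a class is indexed by a bounded Euclidean set, and a function $h$ is both an envelope and a Lipschitz coefficient for it, then $E\sup|\mathbb G_nf|\le C(Eh^2)^{1/2}$.

Taking $h=Cb$ shows that the sample moment function is within $O_p(n^{-1/2})$ of $g_{F_n}$ in $C^2$. So the empirical law is admissible with probability tending to one. By Lemma 1(iii), uniformly in $W$,
$$\sqrt n(\hat\theta_W-\theta_W(F_n))=\mathbb G_n\phi_W+O_p(n^{-1/2}),\qquad \sqrt n(\hat\gamma-\gamma_{F_n})(W)=\mathbb G_nr_W+O_p(n^{-1/2}). \tag{A.3}$$
By Lemma 1(ii), $\sup_W(|\hat\phi_W-\phi_W|+|\hat r_W-r_W|)\le b\,O_p(n^{-1/2})$.

Let $\hat K=\mathbb P_n[\hat r\otimes\hat r]$ and $\hat k_t=\mathbb P_n[\hat r\hat\phi_t]$. Apply the maximal inequality to products of entries of $f_W$ and $f_V$, with $h=Cb^2$. Together with the preceding bound, this gives
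$$\|\hat K-K\|+\sup_t\|\hat k_t-k_t\|=O_p(n^{-1/2}).$$
Since $\hat\beta_t-\beta_t=(\hat K+\lambda)^{-1}\{\hat k_t-k_t-(\hat K-K)\beta_t\}$,
$$\sup_t\|\hat\beta_t-\beta_t\|=O_p(n^{-1/2}\lambda^{-3/2})=o_p(1). \tag{A.4}$$
As $\sqrt n\|\hat\gamma-\bar\gamma\|=O_p(1)$, we may replace $\hat\beta_t$ by $\beta_t$ in (3). The remainders in (A.3) then contribute $O_p((n\lambda)^{-1/2})$. This proves (A.2).

*Step 2: equicontinuity.* Let $t=(W,j)$, $t'=(V,j)$, and $\zeta=\beta_t-\beta_{t'}$. The normal equations and the Cauchy–Schwarz inequality give
$$\langle\zeta,(K+\lambda)\zeta\rangle=E_{F_n}[(\phi_t-\phi_{t'})\langle\zeta,r\rangle]\le C|W-V|\,\langle\zeta,K\zeta\rangle^{1/2}.$$
So $\langle\zeta,(K+\lambda)\zeta\rangle\le C|W-V|^2$. With $K_n=\mathbb P_n[r\otimes r]$,
$$\mathbb P_n\langle\zeta,r\rangle^2\le(1+\|K_n-K\|/\lambda)\,\langle\zeta,(K+\lambda)\zeta\rangle .$$
It follows that $\mathbb P_n(e_t-e_{t'})^2\le L_n^2|W-V|^2$, where
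$$L_n^2=C(\mathbb P_nb^2+\|K_n-K\|/\lambda)$$
has bounded mean. Symmetrization and the entropy bound for sub-Gaussian processes (van der Vaart and Wellner (1996), Lemma 2.3.1 and Corollary 2.2.8) now give, for small $\delta$,
$$E\sup_{|W-V|\le\delta}|\mathbb G_n(e_t-e_{t'})|\le C\int_0^\delta\sqrt{\log(C/u)}\,du .$$
The right side is free of $n$ and tends to zero with $\delta$.

*Step 3: marginals.* We have $E_{F_n}e_t^2\le C$ and, by Step 2, $E_{F_n}(e_t-e_{t'})^2\le C|W-V|^2$. By the Arzelà–Ascoli theorem, the covariance functions converge along a further subsequence. Since $E_{F_n}e_t^4\le C\lambda^{-2}=o(n)$, Lyapunov's theorem gives convergence of the finite-dimensional distributions. For GMM, use (A.3) and Steps 2 and 3 with $e_t=\phi_t$. ∎

We also need a variance comparison. Under $F_0$, the variables $\langle\beta,r\rangle$, $\beta\in\mathcal H$, are dense in $\mathcal R$. Indeed, $s$ is orthogonal to all of them if and only if $E[r_Ws]=0$ for $\nu$-almost every $W$. By continuity and full support, this is equivalent to $s\perp\mathcal R$.

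The ridge solution is linear in the response. Hence, for any finite set of coefficients $a_t$ and any fixed $\beta\in\mathcal H$,
$$E_{F_n}\Big(\sum a_te_t\Big)^2+\lambda\Big\|\sum a_t\beta_t\Big\|^2\le E_{F_n}\Big(\sum a_t\phi_t-\langle\beta,r\rangle\Big)^2+\lambda\|\beta\|^2. \tag{A.5}$$
The expectation on the right converges to its counterpart under $F_0$, by Lemma 1(ii) and $d(F_n,F_0)\to0$. If $\lambda\to0$, taking the limit and then the infimum over $\beta$ yields
$$\limsup_nE_{F_n}\Big(\sum a_te_t\Big)^2\le E_{F_0}\Big(\sum a_t\phi_t^*\Big)^2, \tag{A.6}$$
where $\phi^*$ is computed under $F_0$.

### Proof of Theorem 1

(a) Take $F_n=F_0$. The second term in (A.2) is at most $C\sqrt n\epsilon_n/\sqrt\lambda\le C(\sqrt n\epsilon_n)^{1/2}$, which tends to zero. Since $e_t-\phi_t^*\in\mathcal R$ and $\phi_t^*\perp\mathcal R$,
$$Ee_t^2=E\phi_t^{*2}+E(e_t-\phi_t^*)^2 .$$
By (A.6), $e_t\to\phi_t^*$ in $L^2$. Every subsequential limit in Lemma 2 is therefore $\mathbb Z^*$.

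Step 1 of Lemma 2 gives $\mathbb P_n(\hat e_t-e_t)^2=o_p(1)$. Step 3 gives $\operatorname{Var}(\mathbb P_ne_te_{t'})\le C/(n\lambda^2)\to0$. Hence $\hat V_*(W)$ is consistent.

(b) From (1) and (2),
$$\phi_W-\phi_W^{ME}=V_{ME}(W)\Gamma_W'\Sigma_W^{-1}r_W,$$
$$E[r_W\phi_W^{ME\prime}]=-(I-\Gamma_WH_W^{-1}A_W)\Gamma_WV_{ME}(W)=0 .$$
So $\phi_W^{ME}$ is the residual from projecting $\phi_W$ on the entries of $r_W$ alone. These entries lie in $\mathcal R$, and therefore
$$V_{ME}(W)-V_*(W)=\operatorname{Var}\big(\operatorname{Proj}(\phi_W^{ME}\mid\mathcal R)\big)\ge0. \tag{A.7}$$
Equality holds whenever the entries of $r_W$ span $\mathcal R$, as they do for a singleton class. In a linear model, their span is generated by the centered entries of $G(X)$ and the centered variables $u'g(X,0)$ with $u'G=0$. It does not depend on $W$, so it again equals $\mathcal R$. ∎

### Proof of Theorem 2

(a) Take $s\in L_0^2$ orthogonal to $\mathcal R$. Put $u(\theta)=E[g(X,\theta)s]$ and $c_W=E[\phi_Ws]$. The function $u$ can be differentiated under the expectation, and $c_W$ and $\theta_W$ are Lipschitz by Lemma 1. The two blocks of $E[r_Ws]=0$ read
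$$u(\theta_W)+G(\theta_W)c_W=0, \tag{A.8}$$
$$\partial u(\theta_W)v+\partial^2g(\theta_W)[v,c_W]=0\qquad\text{for all }v\in\mathbb R^p. \tag{A.9}$$
Here $\partial^2g$ is the symmetric bilinear second derivative. Differentiating (A.8) along a Lipschitz path in $\mathcal W$ gives, almost everywhere,
$$\partial u(\theta)\dot\theta+\partial^2g(\theta)[\dot\theta,c]+G(\theta)\dot c=0 .$$
The first two terms cancel by (A.9). Since $G$ has full column rank, $\dot c=0$.

Thus $E[(\phi_W-\phi_V)s]=0$ for all $W,V\in\mathcal W$ and all $s\perp\mathcal R$. The entries of $\phi_W-\phi_V$ lie in $\mathcal R$, so $\phi_W^*=\phi_V^*$. The variance inequality follows from (A.7).

(b) Fix $W_0\in\mathcal W$. We claim that
$$(c,s)\text{ satisfies (5)}\iff s\perp\mathcal R\ \text{ and }\ c=E[\phi_{W_0}s]. \tag{A.10}$$
If (5) holds, then $E[\phi_Ws]=H_W^{-1}A_W\Gamma_Wc=c$ for all $W$, and so $E[r_Ws]=0$. The converse follows from (1) and the constancy of $c_W$. It remains to note that
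$$a'V_*a=\sup_{s\perp\mathcal R}\{2E[a'\phi_{W_0}s]-Es^2\}.$$

(c) By (A.7), equality holds if and only if $\phi_{W_0}^{ME}\perp\mathcal R$. We have $E[\phi_{W_0}\phi_{W_0}^{ME\prime}]=V_{ME}(W_0)$. By (A.10), orthogonality is thus equivalent to $E[\tilde\psi_W\phi_{W_0}^{ME\prime}]=-\Gamma_WV_{ME}(W_0)$ for all $W$. Now substitute (2).

(d) At an interior point of $\mathcal W$, the implicit function theorem shows that $W\mapsto\theta_W$ is continuously differentiable, with derivative
$$\dot W\mapsto-H_W^{-1}G(\theta_W)'\dot Wg(\theta_W).$$
Since $g(\theta_W)\ne0$, the vector $\dot Wg(\theta_W)$ ranges over $\mathbb R^m$ as $\dot W$ ranges over symmetric matrices. The derivative is onto, so the estimands cover an open set.

By analyticity, (5) then implies $E[g(X,\theta)s]=-G(\theta)c$ throughout the interior of $\Theta$. Conversely, this identity and its derivative imply (5). The identity does not involve $\mathcal W$, so (b) completes the proof. ∎

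### Proof of Theorem 3

*Upper bounds.* By a diagonal argument, $\overline R$ is the limit of the risks along some subsequence of laws $F_n$ with $d(F_n,F_0)\to0$ and $\|\gamma_{F_n}-\gamma\|\le\epsilon_n$. Pass to a further subsequence as in Lemma 2.

In (a), the second term of (A.2) vanishes as in the proof of Theorem 1. By (A.6), the limit process has covariance at most that of $\mathbb Z^*$ on every finite set. Anderson's inequality bounds its expected loss over any finite subset of $\mathcal W_0$ by $B(\mathbb Z^*)$. Letting these subsets increase to a dense set proves the bound.

In (b), the limit process for GMM is $\mathbb Z$.

In (c), let $e$ and $\beta$ be the ridge residual and coefficient for $a'\phi_W$ under $F_n$. Along a further subsequence, the error has a normal limit with second moment at most $\lim\{E_{F_n}e^2+\epsilon^2\|\beta\|^2\}$. By (A.5), this is at most $v(\epsilon)$.

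*Local alternatives.* From now on, population objects refer to $F_0$. Let $s=(s_1,\dots,s_k)'$ be orthonormal in $L_0^2$. For $h\in\mathbb R^k$, put $s_h=h's$ and
$$s_{h,n}=s_h1\{|s_h|\le\sqrt n/4\}-E\big[s_h1\{|s_h|\le\sqrt n/4\}\big],\qquad dF_{n,h}=(1+s_{h,n}/\sqrt n)\,dF_0 .$$
The density lies in $[1/2,3/2]$. Dominated convergence gives $d(F_{n,h},F_0)\to0$, and $\|g_{F_{n,h}}-g\|_{C^2}=O(n^{-1/2})$. Hölder's inequality with exponents $(4,2,4)$ gives
$$E\big[b\,|s_h|\,1\{|s_h|>\sqrt n/4\}\big]=o(n^{-1/4}).$$
Lemma 1(iii) therefore yields, uniformly in $W$,
$$\sqrt n(\theta_W(F_{n,h})-\theta_W)=E[\phi_Ws_h]+o(1),\qquad \sqrt n(\gamma_{F_{n,h}}-\gamma)(W)=E[r_Ws_h]+o(n^{-1/4}). \tag{A.11}$$

Since $s_{h,n}\to s_h$ in $L^2$, the log likelihood ratio of the sample is $\mathbb G_ns_h-|h|^2/2+o_p(1)$. We use the Hájek–Le Cam minimax theorem in the following form (Le Cam (1986), Chapter 7; van der Vaart and Wellner (1996), Theorem 3.11.5). Suppose the centered and rescaled target converges to $Lh$, and let $\mathcal A\subseteq\mathbb R^k$. Then the supremum over finite $I\subset\mathcal A$ of $\liminf_n\max_{h\in I}$ of the risk is at least the minimax risk for estimating $Lh$, $h\in\mathcal A$, from one $N(h,I_k)$ observation. When $\mathcal A=\mathbb R^k$ and the loss is bowl-shaped, that risk is the expected loss of $N(0,LL')$.

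*Lower bound in (a).* Choose $W_1,\dots,W_J\in\mathcal W_0$, and let $s$ be an orthonormal basis for the span of the $a'\phi_{W_i}^*$. If the span is zero, the bound for these matrices is trivial. Otherwise $E[r_Ws_h]=0$, so (A.11) gives $\|\gamma_{F_{n,h}}-\gamma\|=o(n^{-3/4})$.

If $\epsilon_n\ge n^{-3/4}$, then $F_{n,h}\in\mathcal F_n(\delta)$ for large $n$. Also $E[a'\phi_{W_i}s_h]=E[a'\phi_{W_i}^*s_h]$, so $LL'$ is the covariance of $(a'\mathbb Z^*(W_i))_i$. Hence
$$\underline R(T)\ge E\,l\Big(\max_i|a'\mathbb Z^*(W_i)|\Big).$$
Let the finite set increase to a dense subset of $\mathcal W_0$.

For a finite class with nonsingular covariance, we adjust $F_{n,h}$ so that its recentering is exact. Truncating and centering the stacked vector $(\tilde\psi_W)_W$ gives a bounded mean-zero vector $\xi$ whose covariance with that vector is nonsingular. Let $\theta_W^n=\theta_W(F_{n,h})$ and $dF=dF_{n,h}+v_n'\xi\,dF_0$. The equations
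$$E_F\psi(X,\theta_W^n)=\gamma(W),\qquad W\in\mathcal W,$$
are linear in $v_n$, and their matrix has a nonsingular limit. By (A.11), their solution is $o(n^{-3/4})$. For large $n$, $F$ is thus an admissible probability law with the same limiting score. Each $\theta_W^n$ solves the first-order condition under $F$, so Lemma 1(i) gives $\theta_W(F)=\theta_W^n$ and $\gamma_F=\gamma$. The preceding argument now applies for any $\epsilon_n\ge0$.

*Lower bound in (b).* Use the span of the $a'\phi_{W_i}$ instead. By (A.11), the recentering error is $O(n^{-1/2})=o(\epsilon_n)$, and the same argument applies.

*Lower bound in (c).* Assume $v=v(\epsilon)>0$. Let $\beta$ be the minimizer, $e=a'\phi_W-\langle\beta,r\rangle$, and $\sigma^2=Ee^2$. The normal equations give
$$E[re]=\epsilon^2\beta,\qquad E[a'\phi_We]=\sigma^2+\epsilon^2\|\beta\|^2=v,$$
so $\sigma>0$. Take $s=e/\sigma$. By (A.11), $L=v/\sigma$, and $F_{n,h}$ is eventually in the model whenever $|h|<\tau_0=\sigma/(\epsilon\|\beta\|)\in(0,\infty]$.

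The minimax squared-error risk for a unit-variance normal mean in $[-\tau,\tau]$ is at least $0.8\,\tau^2/(1+\tau^2)$ (Donoho, Liu, and MacGibbon (1990)). For large $M$, truncating the loss does not change this risk, because estimates can be projected onto the interval. Letting $\tau\uparrow\tau_0$ gives the lower bound $0.8\,L^2/(1+\tau_0^{-2})=0.8\,v$. ∎

### Proof of Theorem 4

(a) List $\mathcal C$ without repetition. In (3), take $\lambda=n^{-1/4}$, and let $\bar\gamma$ be the first listed function within distance $n^{-1/4}$ of $\hat\gamma$. Use GMM if there is none. By (A.3), $\|\hat\gamma-\gamma_F\|=O_p(n^{-1/2})$. The finitely many predecessors of $\gamma_F$ in the list are at positive distance from it. So $\bar\gamma=\gamma_F$ with probability tending to one, and Theorem 1 applies.

(b) *Step 1: a Gaussian family.* Define the $m\times(p+1)$ matrix
$$\Pi(\theta,\gamma)=[\gamma_1-\gamma_2\theta,\ -\gamma_2].$$
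It is linear and injective in $\gamma$. Fix an interior point $\theta^0$ of $\Theta$. Choose $\gamma^0\in\mathcal C$ so that each of its neighborhoods contains uncountably many points of $\mathcal C$.

Let $\iota$ be the first unit vector of $\mathbb R^p$. Choose a basis of unit vectors $z\in\mathbb R^m$ with $z'\gamma_2^0\iota\ne0$, and a basis of unit vectors $w\in\mathbb R^{p+1}$ with $w_1\ne0$. For each of the finitely many pairs $j=(z,w)$, put $L_j(v)=w_1z'\gamma_2^0v$. There is $\kappa>0$ such that
$$\max_j|z'\Pi(\theta^0,u)w|\ge\kappa|u|\qquad\text{for all }u. \tag{A.12}$$

Let $\tau\in(0,1)$ be small. Set $Q^{-1}=zz'+\tau^2I$ and $\Omega^{-1}=ww'+\tau^2I$, and define $F_{j,\theta,\gamma}$ by
$$Z\sim N(0,Q),\qquad (Y,D')'\mid Z\sim N\big(\Pi(\theta,\gamma)'Q^{-1}Z,\ \sigma^2\Omega\big).$$
Its mean moment function is $\vartheta\mapsto\gamma_1+\gamma_2(\vartheta-\theta)$. For interior $\theta$ and $\gamma\in\mathcal C$, this law lies in $\mathcal F(\mathcal C)$, with estimand $\theta$ and recentering $\gamma$.

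Put $\|\Delta\|_j^2=\operatorname{tr}(\Omega^{-1}\Delta'Q^{-1}\Delta)$. Then
$$|z'\Delta w|\le\|\Delta\|_j\le|z'\Delta w|+2\tau|\Delta|. \tag{A.13}$$
Two laws with the same $j$, whose matrices $\Pi$ differ by $\Delta$, have Kullback–Leibler divergence $\|\Delta\|_j^2/(2\sigma^2)$.

*Step 2: the ME variance.* The variance of $\operatorname{vec}(Z(Y,D'))$ is $\sigma^2\Omega\otimes Q$ plus a positive semidefinite term free of $\sigma$. Given $\tau$, choose $\sigma$ so large that this variance is at most $2\sigma^2\Omega\otimes Q$ for all $j$, all $\theta\in\Theta$, and all $|\gamma-\gamma^0|\le1$.

The invertible linear map taking $\psi(X,\theta)$ to $Z(Y,D')$ sends $\Gamma_Wv$ to $[\gamma_2v,0]$. Since $\gamma_2^0$ has full column rank, there is a neighborhood $O$ of $\gamma^0$, of radius at most $\tau$, on which
$$v'V_{ME}^{-1}v\ge\frac{\|[\gamma_2v,0]\|_j^2}{2\sigma^2}\ge\frac{\|[\gamma_2^0v,0]\|_j^2}{4\sigma^2}\ge\frac{L_j(v)^2}{4\sigma^2}\qquad\text{for all }v. \tag{A.14}$$

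*Step 3: two nearby laws.* Suppose the conclusion fails for some $T_n$ and $M$. Write $\theta_t=\theta^0+t\iota$. For $\gamma\in\mathcal C\cap O$, let $S_N(\gamma)$ be the measurable set of $t\in[0,\tau]$ such that
$$P_{j,\theta_t,\gamma}\big(\sqrt n|L_j(T_n-\theta_t)|\le2\sigma M\big)>\tfrac34\qquad\text{for all }j\text{ and all }n\ge N. \tag{A.15}$$
By (A.14), $S_N(\gamma)$ increases to $[0,\tau]$ as $N\to\infty$. Since $\mathcal C\cap O$ is uncountable, there is one $N$ for which infinitely many $S_N(\gamma)$ have Lebesgue measure above $2\tau/3$. Among these we can choose $\gamma\ne\tilde\gamma$ with $u=\tilde\gamma-\gamma$ arbitrarily small.

Take $j$ attaining the maximum in (A.12), and set
$$c=\frac{z'\Pi(\theta^0,u)w}{L_j(\iota)},\qquad n=\Big\lceil\Big(\frac{5\sigma M}{\kappa|u|}\Big)^2\Big\rceil .$$
Then $|c|\le C|u|$. Here and below, $C$ does not depend on $\tau$, $\sigma$, or $u$. For small $u$, we have $|c|<\tau/3$ and $n\ge N$. The sets $S_N(\gamma)$ and $S_N(\tilde\gamma)-c$ lie in an interval of length below $4\tau/3$, so they share a point $t$.

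*Step 4: contradiction.* Because $\sqrt n|L_j(c\iota)|\ge5\sigma M$, the events in (A.15) for $(\theta_t,\gamma)$ and $(\theta_{t+c},\tilde\gamma)$ are disjoint. The total variation distance between the two sample laws therefore exceeds $1/2$.

Their matrices $\Pi$ differ by $\Delta=\Pi(\theta_t,u)-c[\tilde\gamma_2\iota,0]$. We have $|\Delta|\le C|u|$, and the choice of $c$ gives
$$z'\Delta w=-t\,w_1z'u_2\iota-c\,w_1z'(\tilde\gamma_2-\gamma_2^0)\iota .$$
So $|z'\Delta w|\le C\tau|u|$, and (A.13) yields $\|\Delta\|_j\le C\tau|u|$. The divergence between the sample laws is then at most $CM^2\tau^2$. If $\tau$ was chosen small enough, Pinsker's inequality makes their total variation distance less than $1/2$. This is a contradiction. ∎
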